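\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.2cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{Estimation of the series of covariances in linear models with dependent errors: lower bounds beyond Hannan's condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

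\maketitle

\begin{abstract}
In a linear model with a regular design and stationary errors, Caron and Dede estimate the series of covariances of the errors under Hannan's condition $\sum_k\|P_0(\epsilon_k)\|_{\LL^2}<\infty$. We ask how far any estimator can go beyond this condition, among adapted errors with trivial remote past and summable covariances. For a non-increasing sequence $(a_k)$, an estimator that is consistent for all such errors with $\|P_0(\epsilon_k)\|_{\LL^2}=O(a_k)$ exists if and only if $\sum a_k<\infty$. If the partial sums are also assumed to satisfy the Central Limit Theorem, the boundary moves: the estimator of Caron and Dede is consistent at the rate $o(1/k)$, and no estimator is consistent at the rate $O(1/k)$. In both lower bounds, an estimator that is consistent under Hannan's condition fails on a white noise which depends on the estimator but not on the sample size.
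\end{abstract}

\section{Introduction}

Let
\[Y=X\beta+\epsilon\]
be a linear regression model with a deterministic design and strictly stationary errors. Caron and Dede \cite{CD} singled out the class of regular designs, for which Hannan's Central Limit Theorem \cite{Hannan} involves the errors only through the series of covariances $\sigma^2=\sum_k\gamma(k)$. They proved that a lag-window estimator of $\sigma^2$ is consistent under Hannan's condition, that is, when the norms of the martingale projections $P_0(\epsilon_k)$ are summable. The method was extended to other designs in \cite{Caron} and implemented in \cite{CDM}.

The number $\sigma^2$ is defined as soon as the covariances are summable, and each covariance can be estimated by the ergodic theorem. One may therefore hope that a better estimator, for instance one with a data-driven bandwidth, would make Hannan's condition unnecessary. We show that there is no such estimator. If the condition is relaxed to any non-increasing, non-summable bound on $\|P_0(\epsilon_k)\|_{\LL^2}$, then $\sigma^2$ cannot be estimated consistently, although the covariances are still assumed summable.

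One could object that $\sigma^2$ is only wanted when it is the variance of a Gaussian limit. We thus consider the same question for errors whose partial sums satisfy the Central Limit Theorem. The estimator of \cite{CD} is then consistent as soon as $\|P_0(\epsilon_k)\|_{\LL^2}=o(1/k)$. Our main result is that no estimator is consistent when $o(1/k)$ is replaced by $O(1/k)$. In particular, short-range dependence and the Central Limit Theorem together do not make the limiting variance estimable.

Two kinds of negative results are close to ours. The first consists of counterexamples to the Central Limit Theorem just outside projective conditions, due to Klicnarov\'a and Voln\'y \cite{KV}, Voln\'y \cite{Volny} and Dedecker \cite{Dedecker}. They concern the law of the partial sums, and not what can be estimated. The second consists of lower bounds for the estimation of $\sigma^2$, such as those of P\"otscher \cite{Potscher}, M\"uller \cite{Muller}, and Kojevnikov and Song \cite{KS}. There the law of the errors may change with the sample size, so these bounds do not exclude consistency for each fixed process, which is the property proved in \cite{CD}. On the positive side, Carlstein \cite{Carlstein} showed that under strong mixing the uniform integrability of the normalized squared sums is enough for consistent estimation. To our knowledge, neither of the two boundaries above was known.

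Our constructions borrow several ideas. Defeating a given estimator by successive modifications of a process is a classical method in ergodic theory \cite{OW,AN}. Moving averages of different innovations, acting on different ranges of dyadic scales, are used in \cite{Volny}. Reusing finitely many directions at distant places and scales is the device behind Assouad's embedding theorem \cite{Assouad}. The main new ingredient is a stationary noise whose partial sums are nearly standard Gaussian over an arbitrarily long range of scales, and which nevertheless coincides, with a fixed probability, with an i.i.d.\ Gaussian noise of smaller variance. It is related in spirit to the weak Brownian motions of F\"ollmer, Wu and Yor \cite{FWY}.

Section 2 sets the framework and recalls the results of \cite{Hannan,CD}. Our theorems are stated in Section 3. Section 4 describes the noises and the filters from which the counterexamples are made, and Section 5 contains the proofs.

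\section{Hannan's condition and short-range dependent errors}

\subsection{Notations and definitions}

The design $X$ has $n$ rows and a fixed number $p$ of columns. The errors are centered, square integrable, and of the form $\epsilon_i=\epsilon_0\circ\mathbb{T}^i$, where $\mathbb{T}$ is an invertible measure-preserving map. They are adapted to a non-decreasing filtration $\F_i=\mathbb{T}^{-i}(\F_0)$ such that $\F_{-\infty}=\bigcap_i\F_i$ is trivial. These assumptions are part of the word \emph{process} in what follows. We write
\[P_0(Z)=\E(Z|\F_0)-\E(Z|\F_{-1}),\qquad \gamma(k)=\E(\epsilon_0\epsilon_k),\qquad S_n=S_n(\epsilon)=\sum_{i=1}^n\epsilon_i .\]
A \emph{white noise} is a process with $\gamma(0)=1$ and $\gamma(k)=0$ for $k\neq0$. The Euclidean norm is denoted by $\|\cdot\|_2$, and $C$ is an absolute constant that may change from line to line. For two laws on $\R$, $d_{BL}$ is the largest difference between their integrals of a $1$-Lipschitz function bounded by $1$.

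\begin{defi}[Classes of errors]
Let $\cS$ be the class of processes such that $\sum_k|\gamma(k)|<\infty$ and $\sigma^2=\sum_k\gamma(k)>0$. For a positive sequence $a=(a_k)_{k\geq1}$:
\begin{itemize}
\item $\cS(a)$ is the class of processes in $\cS$ such that $\|P_0(\epsilon_k)\|_{\LL^2}=O(a_k)$;
\item $\cS_{\mathrm{clt}}(a)$ is the class of processes in $\cS(a)$ such that
\begin{equation}
\frac{S_n}{\sqrt n}\xrightarrow[n\to\infty]{\mathcal L}\N(0,\sigma^2);
\label{clt}
\end{equation}
\item $\cS_0$ is the class of processes in $\cS$ with moments of all orders and such that $P_0(\epsilon_k)=0$ for all large $k$.
\end{itemize}
\end{defi}

\begin{defi}[Consistent estimator]
An estimator is a sequence of measurable functions $\hat v_n=\hat v_n(Y_1,\dots,Y_n)$. It is consistent on a class if, for each $\beta$ and each process in the class, $\hat v_n$ converges in probability to $\sigma^2$.
\end{defi}

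No uniformity over the class is required. In the lower bounds we take $\beta=0$, so that the errors are observed and the design plays no role.

\subsection{The theorems of Hannan and of Caron and Dede}

Hannan's condition is
\begin{equation}
\sum_{k\geq0}\|P_0(\epsilon_k)\|_{\LL^2}<\infty .
\tag{C1}\label{C1}
\end{equation}
It implies that the covariances are summable. For a regular design satisfying Hannan's assumptions, it also implies that the normalized least squares estimator is asymptotically Gaussian, with covariance matrix $\sigma^2$ times a matrix that depends only on the design (\cite{Hannan} and \cite[Corollary 2.1]{CD}). We shall only use the case of the constant design: \eqref{C1} implies \eqref{clt}. In particular $\cS_0\subset\cS_{\mathrm{clt}}(a)\subset\cS(a)$ for every $a$.

Let $\hat\epsilon_1,\dots,\hat\epsilon_n$ be the least squares residuals, and let $K(x)=(2-|x|)_+-(1-|x|)_+$. The estimator of $\sigma^2$ proposed in \cite{CD} is
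\begin{equation}
2\pi f_n^*(0)=\frac1n\sum_{i,j=1}^nK\left(\frac{i-j}{c_n}\right)\hat\epsilon_i\hat\epsilon_j .
\label{est}
\end{equation}
By \cite[Theorem 3.1]{CD}, it converges to $\sigma^2$ in $\LL^1$ under \eqref{C1} and Hannan's assumptions on the design, provided that $c_n\to\infty$ and $c_n\E(\epsilon_0^2(1\wedge c_n\epsilon_0^2/n))\to0$.

\section{Limits to the estimation of the series of covariances}

Among monotone bounds on the projections, Hannan's condition is exactly what makes $\sigma^2$ estimable.

\begin{theo}\label{th1}
Let $(a_k)$ be positive and non-increasing. There exists an estimator that is consistent on $\cS(a)$ if and only if $\sum_ka_k<\infty$.

More precisely, assume that $\sum_ka_k=\infty$ and that $\hat v_n$ is consistent on $\cS_0$. Then $\cS(a)$ contains a white noise with moments of all orders for which, when $\beta=0$, $\hat v_n$ converges in probability to $0$ along a subsequence.
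\end{theo}

When the Central Limit Theorem is known to hold, the estimator \eqref{est} goes beyond Hannan's condition.

\begin{theo}\label{th2}
Let $(\epsilon_i)$ be a process in $\cS$ satisfying \eqref{clt}. Assume that $\|P_0(\epsilon_k)\|_{\LL^2}=o(1/k)$ or, more generally, that
\begin{equation}
\|\E(S_n|\F_0)\|_{\LL^2}=o(\sqrt n).
\label{WW}
\end{equation}
If $c_n\to\infty$ and $c_n/n\to0$, then $2\pi f_n^*(0)$ converges to $\sigma^2$ in $\LL^1$, for every design.
\end{theo}

Condition \eqref{WW} is that of Wu and Woodroofe \cite{WW}. Our main result shows that no estimator can pass from $o(1/k)$ to $O(1/k)$.

\begin{theo}\label{th3}
There is a function $\kappa:\,]0,1[\,\to\,]0,1[$, with $\kappa(\tau)\to1$ as $\tau\to1$, which has the following property. For every $\tau\in\,]0,1[$ and every estimator $\hat v_n$ that is consistent on $\cS_0$, there exists a white noise with moments of all orders such that
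\[\|P_0(\epsilon_k)\|_{\LL^2}=O\left(\frac1k\right),\qquad \frac{S_n}{\sqrt n}\xrightarrow[n\to\infty]{\mathcal L}\N(0,1),\]
and, when $\beta=0$,
\[\limsup_{n\to\infty}\PP(\hat v_n\leq\tau)\geq\kappa(\tau).\]
\end{theo}

The three theorems give the following picture.

\begin{Cor}
Let $a_k=k^{-1}(\log(k+1))^{-b}$ with $b\geq0$. A consistent estimator exists on $\cS(a)$ if and only if $b>1$, and on $\cS_{\mathrm{clt}}(a)$ if and only if $b>0$. Whenever one exists, the estimator \eqref{est} is consistent for all $c_n\to\infty$ with $c_n/n\to0$.
\end{Cor}

\begin{Rem}
The lower bounds cover all data-driven bandwidths, as well as autoregressive, subsampling and robust estimators. The white noise has to depend on the estimator, since the empirical variance is consistent for every white noise. The theorems say that an estimator cannot be consistent both on $\cS_0$ and on the white noises of the class considered.
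\end{Rem}

\begin{Rem}
In Theorem \ref{th3} the Central Limit Theorem is asserted for the constant design only. Moreover, our lower bounds concern the estimation of $\sigma^2$. They make no claim about self-normalized tests that do not rely on a consistent estimator.
\end{Rem}

\section{Examples of white noises}

\subsection{Noises built on long blocks}

We shall use white noises that can be mistaken, for a long time, for a Gaussian noise of the wrong variance.

\begin{defi}
Let $s>0$ and $\kappa\in\,]0,1[$. An $(s,\kappa)$-family is a family of white noises $\zeta=\zeta^T$, indexed by the integers $T\geq2$, such that:
\begin{itemize}
\item[(N1)] $\E(\zeta_k|\F_0)=0$ for $k\geq T^2$;
\item[(N2)] for each $q\geq2$ there is $C_q$, not depending on $T$, such that $\|\sum_tx_t\zeta_t\|_{\LL^q}\leq C_q\|x\|_2$ for all finitely supported $x$;
\item[(N3)] for each $m<T$ there is an event of probability at least $\kappa(1-m/T)$, given which $\zeta_1,\dots,\zeta_m$ are i.i.d.\ with law $\N(0,s^2)$.
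\end{itemize}
\end{defi}

To build such families, cut the real line into blocks $[b,b+H[$ with integer endpoints, by means of a stationary renewal process whose gaps have a law proportional to $h^{-2}$ on $\{T,\dots,T^2\}$. The length $H$ of the block containing a given integer then has a law proportional to $1/h$ on the same set. Given $H$, the position of this integer in its block is uniform. Hence $m$ consecutive integers lie in one block with probability at least $1-m/T$.

The blocks receive i.i.d.\ marks, independent of the renewal process. The length and the mark of the current block, together with the current position in it, form a Markov chain. It is uniformly ergodic because the gaps are bounded and aperiodic, so its remote past is trivial. The filtrations below are contained in the filtration of this chain.

\subsection{Martingale differences}\label{secmd}

Let $0<s<1$. Let $g>0$ take the value $s$ with probability $\kappa$, and otherwise the value for which $\E(g^2)=1$. The mark of a block is a copy of $g$ together with an independent sequence $(\xi_u)_{u\geq0}$ of i.i.d.\ standard Gaussian variables. On the block starting at $b$, put $\zeta_{b+u}=g\xi_u$. The $\sigma$-algebra $\F_t$ is generated by the blocks with $b\leq t$, their values of $g$, and the Gaussian variables used up to time $t$. This is an $(s,\kappa)$-family of martingale differences.

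\subsection{Haar noises}

Let $(h_\alpha)$ be the Haar basis of $\LL^2([0,1[)$. It consists of $h_\emptyset=1$ and of the functions $h_{l,k}$ supported by $[k2^{-l},(k+1)2^{-l}[$, for $l\geq0$ and $0\leq k<2^l$. Let $(g_\alpha)$ be a random array of \emph{amplitudes} such that
\begin{equation}
\E(g_\alpha^2)=1\ \text{ for all }\alpha,\qquad \sup_\alpha\|g_\alpha\|_{\LL^q}<\infty\ \text{ for all }q .
\label{ampl}
\end{equation}
The mark of a block is a copy of this array, together with an independent array $(e_\alpha)$ of i.i.d.\ symmetric signs.

Transport the Haar basis to each block and normalize it. This gives an orthonormal basis $(h_I)$ of $\LL^2(\R)$, each element of which carries an amplitude $g_I$ and a sign $e_I$. The \emph{Haar noise} is
\[\zeta_t=\sum_Ie_Ig_I\int_t^{t+1}h_I(x)\,dx,\qquad t\in\Z .\]
Here $\F_t$ is generated by the blocks with $b\leq t$, their amplitudes, and the signs of the functions whose support starts strictly before $t+1$.

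By Parseval's identity, $\zeta$ is a white noise. It satisfies (N1) because the blocks have length at most $T^2$, and (N2) by the inequalities of Khintchine and Minkowski. The freedom that we shall exploit lies in the dependence between the amplitudes.

\begin{prop}\label{propfake}
There is a function $\kappa:\,]0,1[\,\to\,]0,1[$, with $\kappa(\tau)\to1$ as $\tau\to1$, which has the following property. For all $\tau\in\,]0,1[$ and $\delta>0$, there exist $s\in\,]0,\tau]$, an integer $N$ and a law of amplitudes such that the Haar noises form an $(s,\kappa(\tau))$-family and
\begin{equation}
d_{BL}\left(\frac{S_n(\zeta^T)}{\sqrt n},\N(0,1)\right)\leq\delta\qquad\text{whenever }N\leq n\leq T/N .
\label{N4}
\end{equation}
\end{prop}

The point is that neither the bound $\tau$ nor the probability $\kappa(\tau)$ deteriorates as $\delta\to0$.

\subsection{Filters that exchange two noises}

For a polynomial $\psi(z)=\sum_l\psi_lz^l$, we write $\psi[\zeta]_t=\sum_l\psi_l\zeta_{t-l}$. We denote by $|\psi|_1$ and $|\psi|_\infty$ the $\ell^1$ and $\ell^\infty$ norms of the coefficients of a polynomial or of a Fourier series.

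\begin{prop}\label{proprot}
Let $\theta_{j_0},\dots,\theta_{j_1}\in[0,1/2]$ have sum $\pi/2$, and put $\vartheta_j=\theta_{j_0}+\dots+\theta_j$ and $(A_{j_0-1},B_{j_0-1})=(1,0)$. For $j_0\leq j\leq j_1$ there exist real polynomials $A_j,B_j$, of degree less than $2^{j+1}$, such that
\[|A_j(z)|^2+|B_j(z)|^2=1\ \text{ for }|z|=1,\qquad (A_j(1),B_j(1))=(\cos\vartheta_j,\sin\vartheta_j),\]
\[|A_j-A_{j-1}|_\infty\leq70\,\theta_j2^{-j},\qquad |B_j-B_{j-1}|_\infty\leq70\,\theta_j2^{-j}.\]
\end{prop}

If $\zeta$ and $\zeta'$ are independent white noises, then $A_{j_1}[\zeta]+B_{j_1}[\zeta']$ is again a white noise. For large $j_0$ it is close to $\zeta$ on short samples, whereas its long partial sums are close to those of $\zeta'$.

\section{Proofs}

\subsection{Proposition \ref{propfake}}

We shall take amplitudes of the form $\langle Z,u_\alpha\rangle$, where $Z$ is a rotation invariant vector of finite dimension $d$. In finite dimension, a Gaussian law dominates a multiple of any Gaussian law with a smaller scalar covariance, which allows us to subtract the latter. The price is a small random distortion of the partial sums. It can be cancelled by passing from one dimension to the next, provided that it decreases faster than $1/d$. Lemmas \ref{lemvec} and \ref{lemlim} provide such a distortion.

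For an interval $J\subset[0,1[$, put $x_{l,k}=|J|^{-1/2}\int_Jh_{l,k}$, so that $\sum_{l,k}x_{l,k}^2=1-|J|$. For $i\geq2$, put $d_i=24\,i\,2^i$.

\begin{lem}\label{lemvec}
There exist unit vectors $(u_{l,k})_{l,k\in\Z}$ in $\R^{d_i}$, periodic in $l$ and in $k$, such that for every interval $J\subset[0,1[$ and every choice of signs, the vector $\Theta=\sum_{l,k}e_{l,k}x_{l,k}u_{l,k}$ satisfies
\[\left|\,\|\Theta\|_2^2-(1-|J|)\right|\leq C\,i\,2^{-3i/2}.\]
\end{lem}

\begin{proof}
Choose a prime $Q$ with $2^i<Q<2^{i+1}$. We use the classical mutually unbiased bases of $\mathbb C^Q$ \cite{WF}. Write $k=aQ+b$ with $0\leq b<Q$, and consider the unit vector
\[Q^{-1/2}\left(\exp\big(2\pi\mathrm i(ax^2+bx)/Q\big)\right)_{0\leq x<Q}.\]
Let $v_k$ be this vector, placed in the first or the second summand of $\mathbb C^Q\oplus\mathbb C^Q=\R^{4Q}$ according to the parity of $a$. The sequence $(v_k)$ has period $2Q^2$.

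If $0<|k-k'|\leq Q$, then either $a=a'$ and $b\neq b'$, or $|a-a'|=1$. In both cases $v_k$ and $v_{k'}$ are orthogonal. If $Q<|k-k'|\leq Q^{3/2}$, then $0<|a-a'|<Q$, and the modulus of the quadratic Gauss sum gives $|\langle v_k,v_{k'}\rangle|\leq Q^{-1/2}$. Therefore
\begin{equation}
|\langle v_k,v_{k'}\rangle|\leq1\wedge\left(|k-k'|\,Q^{-3/2}\right)\qquad\text{for all }k\neq k'.
\label{gauss}
\end{equation}
Put $L=3i$, and let $u_{l,k}$ be $v_k$ placed in the summand number $l\bmod L$ of $(\R^{4Q})^L\subset\R^{d_i}$.

Let $y_l=2^l|J|$. The coefficient $x_{l,k}$ vanishes unless an endpoint of $J$ is interior to the support of $h_{l,k}$. So at most two coefficients of level $l$ are non-zero, their indices differ by at most $y_l+1$, and
\begin{equation}
x_{l,k}^2\leq y_l\wedge y_l^{-1}.
\label{xbound}
\end{equation}
In the expansion of $\|\Theta\|_2^2$, the diagonal terms add up to $1-|J|$. By \eqref{gauss} and \eqref{xbound}, the other terms with equal levels contribute at most
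\[2\sum_l(y_l\wedge y_l^{-1})\left(1\wedge(y_l+1)Q^{-3/2}\right)\leq CQ^{-3/2}\log Q,\]
as one sees by separating $y_l\leq1$, $1<y_l\leq Q^{3/2}$ and $y_l>Q^{3/2}$. Two different levels interact only if they differ by a multiple of $L$. These terms contribute at most
\[8\sum_{m\geq1}\sum_l2^{-(|\log_2y_l|+|\log_2y_l+mL|)/2}\leq C\sum_{m\geq1}mL\,2^{-mL/2}\leq CL\,2^{-L/2}.\qedhere\]
\end{proof}

Now let $J$ be the image of $[1,n+1[$ under the affine map sending the block that contains $1$ onto $[0,1[$. Form $\Theta$ with the signs of this block. On the event $J\not\subset[0,1[$, whose probability is at most $n/T$, put $\Theta=0$.

\begin{lem}\label{lemlim}
Fix $i$. As $n\to\infty$ and $T/n\to\infty$, $\|\Theta\|_2$ converges in law to a variable $W_i$ such that $\E(W_i^2)=1$ and $|W_i^2-1|\leq C\,i\,2^{-3i/2}$.
\end{lem}

\begin{proof}
We have $J=[t/H,(t+n)/H[$, where $t$ is uniform on $\{0,\dots,H-1\}$ given $H$. Let $l_0$ be the multiple of $L$ for which $\Lambda=2^{l_0}n/H$ belongs to $[1,2^L[$, and put $U=2^{l_0}t/H$. Note that $l_0\to\infty$ uniformly. With the usual Haar functions $h_{j,k}$ on $\R$, we have
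\[x_{l_0+j,k}=\Lambda^{-1/2}\int_U^{U+\Lambda}h_{j,k},\qquad u_{l_0+j,k}=u_{j,k}.\]
Let $\Theta_m$ be the part of $\Theta$ given by $|j|\leq m$. By \eqref{xbound}, $\|\Theta-\Theta_m\|_2\leq C2^{(L-m)/2}$.

On the event $J\subset[0,1[$, the law of $\|\Theta_m\|_2$ given $(H,t)$ is a continuous function of the pair $(U\bmod2^{m+1}Q^2,\Lambda)$. This pair converges in law. Indeed $\log_2\Lambda=(\log_2n-\log_2H)\bmod L$ is asymptotically uniform, by the form of the law of $H$. Given $H$, the variable $U$ is uniform on a grid of mesh at most $2^L/n$ in $[0,2^{l_0}[$, so it is asymptotically uniform modulo $2^{m+1}Q^2$.

Thus $\|\Theta_m\|_2$ converges in law for each $m$, and by uniform approximation so does $\|\Theta\|_2$. Since $|J|\leq n/T$, the bound on $W_i$ follows from Lemma \ref{lemvec}. Finally, $\|\Theta\|_2^2$ is bounded and its average over the signs is $1-|J|$, whence $\E(W_i^2)=1$.
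\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{propfake}}]
By Lemma \ref{lemlim}, there are an integer $i_*$ and a decreasing sequence $\eta_i=C\,i\,2^{-3i/2}$ such that $e^{-\eta_i}\leq W_i\leq e^{\eta_i}$ for $i\geq i_*$. The essential fact is that $\sum_id_{i+1}\eta_i<\infty$. Define
\[\kappa(\tau)=\max_{i_0\geq i_*}\ \tau^{d_{i_0}}\exp\Big(-8\sum_{i\geq i_0}d_{i+1}\eta_i\Big).\]
Then $0<\kappa(\tau)<1$, and $\kappa(\tau)\to1$ as $\tau\to1$. Fix $\tau$, and an index $i_0$ attaining the maximum.

Take the $W_i$ independent. For a positive random variable $R$, let $\Gamma_d(R)$ be the law of $R$ times an independent standard Gaussian vector of $\R^d$. Put $G_i(y)=\Gamma_1(yW_i)$. Comparing densities, we get the inequality between measures
\begin{equation}
\Gamma_d(y)\geq(y'/y)^d\,\Gamma_d(y')\qquad\text{for }0<y'\leq y.
\label{dom}
\end{equation}

Call \emph{component} a pair $(i,\nu)$, where $i\geq i_*$ and $\nu$ is a finite, non-negative, rotation invariant measure on $\R^{d_i}$ with moments of all orders. Its \emph{output} is the image of $\mathcal L(W_i)\otimes\nu$ under $(w,z)\mapsto wz_1$. The output has the same mass as $\nu$, and its second moment is $\int z_1^2\,d\nu$. Let $\mathcal C$ be the convex cone of finite sums of outputs.

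By \eqref{dom}, $(i,\Gamma_{d_i}(y)-\tau^{d_i}\Gamma_{d_i}(\tau y))$ is a component. Hence
\begin{equation}
G_i(y)-\tau^{d_i}G_i(\tau y)\in\mathcal C .
\label{shrink}
\end{equation}
Next let $|i-i'|=1$, $\eta=\eta_{i\wedge i'}$ and $b=\exp(-2d_{i\vee i'}\eta)$. The variables $ye^{-\eta}W_i$ and $ye^{-\eta}W_{i'}$ take their values in $[ye^{-2\eta},y]$. By \eqref{dom}, the two measures
\[\nu=\Gamma_{d_i}(y)-b\,\Gamma_{d_i}(ye^{-\eta}W_{i'}),\qquad \nu'=b\,\Gamma_{d_{i'}}(ye^{-\eta}W_i)-b^2\,\Gamma_{d_{i'}}(ye^{-2\eta})\]
are non-negative. When the outputs of $(i,\nu)$ and $(i',\nu')$ are added, the terms $\mp b\,\Gamma_1(ye^{-\eta}W_iW_{i'})$ cancel. Hence
\begin{equation}
G_i(y)-b^2G_{i'}(ye^{-2\eta})\in\mathcal C .
\label{move}
\end{equation}

Let $i_1>i_0$. Starting from $G_{i_1}(1)$, use \eqref{move} to go down from $i_1$ to $i_0$, then \eqref{shrink} once, then \eqref{move} to go back up to $i_1$. Multiplying each relation by the product of the preceding constants, we obtain a telescopic sum:
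\begin{equation}
G_{i_1}(1)-\kappa'G_{i_1}(s)\in\mathcal C,
\label{chain}
\end{equation}
where
\[\kappa'=\tau^{d_{i_0}}\exp\Big(-8\sum_{i=i_0}^{i_1-1}d_{i+1}\eta_i\Big)\geq\kappa(\tau),\qquad s=\tau\exp\Big(-4\sum_{i=i_0}^{i_1-1}\eta_i\Big)\leq\tau .\]

The components that make up \eqref{chain} have total mass $1-\kappa'$. We define the amplitudes as follows.
\begin{itemize}
\item With probability $\kappa'$, the $g_\alpha$ are i.i.d.\ with law $\N(0,s^2)$.
\item Otherwise one of the components $(i,\nu)$ is used, each with probability equal to the mass of $\nu$. We draw $Z$ from the normalized measure $\nu$ and put $g_\emptyset=Z_1$ and $g_{l,k}=\langle Z,u_{l,k}\rangle$, with the vectors of Lemma \ref{lemvec} for this $i$.
\end{itemize}
This law does not depend on $T$. The measure \eqref{chain} has second moment $1-\kappa's^2$, so rotation invariance gives $\E(g_\alpha^2)=1$, and \eqref{ampl} holds. On a block of the first kind the $\zeta_t$ are i.i.d.\ with law $\N(0,s^2)$, which gives (N3).

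Suppose that $[1,n+1[$ lies in a block that uses the component $(i,\nu)$. Then
\[S_n(\zeta)/\sqrt n=\langle Z,\Theta\rangle+e_\emptyset Z_1|J|^{1/2}.\]
As $Z$ is rotation invariant and independent of $\Theta$, the first term has the law of $Z_1\|\Theta\|_2$. By Lemma \ref{lemlim}, as $n\to\infty$ and $T/n\to\infty$, the law of $S_n(\zeta)/\sqrt n$ therefore converges to
\[G_{i_1}(1)-\kappa'G_{i_1}(s)+\kappa'\N(0,s^2).\]
The distance $d_{BL}$ from this law to $\N(0,1)$ is at most $2(e^{\eta_{i_1}}-1)$. Choose $i_1$ so that this is less than $\delta$. Then \eqref{N4} holds for $N$ large enough.
\end{proof}

\subsection{Proposition \ref{proprot}}

\begin{proof}
We use a recursion of Rudin--Shapiro type. Assume that $A=A_{j-1}$ and $B=B_{j-1}$ have been built. Put $m=2^j$, $\theta=\theta_j$, $h=\sin\theta$ and $F(z)=m^{-1}\sum_{l=0}^{m-1}z^l$.

On the unit circle, $1-h^2|F|^2$ is a positive trigonometric polynomial. By the Fej\'er--Riesz theorem it equals $|\chi|^2$, where $\chi$ is a polynomial of degree less than $m$, without zeros in the closed unit disc, and $\chi(0)>0$. If $\sum_k\ell_kz^k$ is the Fourier series of $\log(1-h^2|F|^2)$, then $\chi=e^G$ with $G=\ell_0/2+\sum_{k\geq1}\ell_kz^k$. In particular $\chi$ is real and $\chi(1)=\cos\theta$.

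For $n\geq1$, the Fourier coefficients of $|F|^{2n}$ are non-negative, have sum $1$, and are at most $1/m$. Since $-\log(1-h^2)\leq2h^2\leq\theta$, expanding the logarithm gives $|G|_1\leq\theta$ and $|G|_\infty\leq\theta/m$. Consequently
\begin{equation}
|\chi|_1\leq e^\theta,\qquad|\chi-1|_\infty\leq|G|_\infty e^{|G|_1}\leq2\theta/m .
\label{chi}
\end{equation}

Let $A^*(z)=z^mA(1/z)$ and $B^*(z)=z^mB(1/z)$, and define
\[A_j=\chi A-hFB^*,\qquad B_j=\chi B+hFA^*.\]
These are polynomials of degree less than $2m$. For $|z|=1$, the vectors $(A,B)$ and $(-B^*,A^*)=z^m(-\bar B,\bar A)$ are orthonormal in $\mathbb C^2$. Thus $|A_j|^2+|B_j|^2=|\chi|^2+h^2|F|^2=1$. At $z=1$ the recursion is the rotation of angle $\theta$.

Finally, by \eqref{chi}, each step multiplies $|A|_1+|B|_1$ by at most $e^\theta+\theta\leq e^{2\theta}$. This quantity thus never exceeds $e^\pi$. The coefficients of $A_j-A$ and $B_j-B$ are then bounded by $3e^\pi\theta/m\leq70\,\theta/m$.
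\end{proof}

\subsection{A construction common to Theorems \ref{th1} and \ref{th3}}\label{secglue}

The data are an estimator $\hat v_n$ that is consistent on $\cS_0$, a sequence $t_j\in[0,1]$ with $\sum_jt_j=\infty$, and, for each $r\geq1$, an $(s_r,\kappa_r)$-family and an integer $N_r$.

Let $\zeta^{(0)}$ be an i.i.d.\ standard Gaussian noise. For $r\geq1$, let $\zeta^{(r)}$ be the member of the $r$-th family with a parameter $T_r$ to be chosen. We take these noises and their filtrations independent, and we use the product filtration. Its remote past is trivial: the conditional expectation given $\F_{-n}$ of a finite product of bounded functions of the different factors converges to its mean, and such products span a dense subspace of $\LL^2$.

\paragraph{The filters.}
We shall choose finite intervals of integers $\J_1<\J_2<\cdots$, with smallest elements $j_r\geq2$, and apply Proposition \ref{proprot} on each of them. Let $(A^{(r)},B^{(r)})$ be the last pair obtained on $\J_r$, and put $\Pi_0=1$ and $\Pi_r=B^{(1)}\cdots B^{(r)}$. Then $A^{(r)}(1)=0$ and $\Pi_r(1)=1$. On $\J_r$ we use angles $\theta_j\leq t_j/(70|\Pi_{r-1}|_1)$ with sum $\pi/2$. Since $\sum t_j=\infty$, this is possible however large $j_r$ is. We require that $2^{j_r}>\deg\Pi_{r-1}$.

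For $j\in\J_r$, let $\Delta_j=\Pi_{r-1}(A_j-A_{j-1})$ and $\Delta_j'=\Pi_{r-1}(B_j-B_{j-1})$. Then
\begin{equation}
\deg\Delta_j,\ \deg\Delta_j'<2^{j+2},\qquad|\Delta_j|_\infty,\ |\Delta_j'|_\infty\leq t_j2^{-j}.
\label{Delta}
\end{equation}
Their coefficients thus have $\ell^1$ norm at most $4t_j$ and $\ell^2$ norm at most $2t_j2^{-j/2}$. The error process is
\begin{equation}
\epsilon=\zeta^{(0)}+\sum_{r\geq1}\sum_{j\in\J_r}\left(\Delta_j[\zeta^{(r-1)}]+\Delta_j'[\zeta^{(r)}]\right),
\label{eps}
\end{equation}
where the series converges absolutely in $\LL^2$. Its partial sum up to the end of $\J_r$ is
\[\epsilon^{(r)}=\sum_{m=0}^{r-1}(\Pi_mA^{(m+1)})[\zeta^{(m)}]+\Pi_r[\zeta^{(r)}].\]
On the unit circle, $\sum_{m<r}|\Pi_mA^{(m+1)}|^2+|\Pi_r|^2=1$. So each $\epsilon^{(r)}$ is a white noise, and so is $\epsilon$.

For $r\geq1$, the processes $\epsilon$ and $\epsilon^{(r)}$ contain the same Gaussian term $A^{(1)}[\zeta^{(0)}]$, which is independent of all their other terms. The constant coefficient of $A^{(1)}$ is at least $1/2$ by \eqref{Delta}, so this term has non-singular covariance matrices. The total variation distance between two translates of a non-singular Gaussian law is at most a constant times the length of the translation. Conditioning on the other noises, we get
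\begin{equation}
d_{TV}\left((\epsilon_1,\dots,\epsilon_n),(\epsilon_1^{(r)},\dots,\epsilon_n^{(r)})\right)\leq C(n,A^{(1)})\,2^{-j_{r+1}/2},
\label{tv}
\end{equation}
with a constant that depends on none of the other choices.

\paragraph{The choice of the parameters.}
At step $r=1,2,\dots$ we make three choices, in this order.
\begin{itemize}
\item[(a)] We choose $\J_r$ and its angles as above, with $j_r$ so large that:
\begin{itemize}
\item $2^{j_r}\geq N_r$, and $2^{j_r}\geq T_m^2$ for $1\leq m\leq r-2$;
\item $\|\epsilon_0^{(r)}-\epsilon_0^{(r-1)}\|_{\LL^{r+1}}\leq2^{-r}$ for all values of $T_{r-1}$ and $T_r$, which is possible by (N2);
\item if $r\geq2$, then $C(n_{r-1},A^{(1)})2^{-j_r/2}\leq1/r$.
\end{itemize}
\item[(b)] If $r\geq2$, we choose $T_{r-1}$ larger than $N_{r-1}2^{\max\J_r}$ and than $r(n_{r-1}+\deg\Pi_{r-1})$.
\item[(c)] Let $\bar\epsilon^{(r)}$ be obtained from $\epsilon^{(r)}$ by replacing $\zeta^{(r)}$ with an independent i.i.d.\ $\N(0,s_r^2)$ noise. This process is now completely specified. It belongs to $\cS_0$ by (N1) and (N2), and its series of covariances is $s_r^2$. We choose $n_r>n_{r-1}$ (with $n_0=0$) such that
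\[\PP\left(|\hat v_{n_r}(\bar\epsilon^{(r)})-s_r^2|\leq1/r\right)\geq1-1/r.\]
\end{itemize}

By (a), $\epsilon_0$ has moments of all orders. The first $n_r$ values of $\epsilon^{(r)}$ involve $n_r+\deg\Pi_r$ consecutive values of $\zeta^{(r)}$. By (N3) and (b), there is an event of probability at least $\kappa_r(1-1/r)$ given which they have the same law as the first $n_r$ values of $\bar\epsilon^{(r)}$. With (c), \eqref{tv} and (a), this yields
\begin{equation}
\PP\left(|\hat v_{n_r}(\epsilon)-s_r^2|\leq1/r\right)\geq\kappa_r-3/r .
\label{fool}
\end{equation}

\subsection{Theorem \ref{th1}}

\begin{proof}
Assume that $\sum a_k<\infty$. Then $a_k=o(1/k)$ by monotonicity, and every process in $\cS(a)$ satisfies \eqref{C1}, hence \eqref{clt}. By Theorem \ref{th2}, which is proved independently below, the estimator \eqref{est} with $c_n=n^{1/3}$ is consistent on $\cS(a)$.

Assume now that $\sum a_k=\infty$. We may suppose that $a_k\to0$, since otherwise $a_k$ can be replaced by $1/k$. Put
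\[t_j=1\wedge\left(2^j(a_{2^{j+2}}-a_{2^{j+3}})\right).\]
We have $\sum_j2^ja_{2^{j+2}}\leq2\sum_j2^j(a_{2^{j+2}}-a_{2^{j+3}})$, and the left-hand side is infinite by Cauchy's condensation test. Hence $\sum t_j=\infty$.

Apply Section \ref{secglue} to the families of Section \ref{secmd}, with $s_r^2=1/(r+1)$, $\kappa_r=r/(r+1)$ and $N_r=1$. The noises are martingale differences, so that $P_0(\psi[\zeta]_k)=\psi_k\zeta_0$ for any polynomial $\psi$. By \eqref{Delta} and \eqref{eps}, for $k\geq1$,
\[\|P_0(\epsilon_k)\|_{\LL^2}\leq2\sum_{j:\,2^{j+2}>k}t_j2^{-j}\leq2a_k .\]
Thus the white noise $\epsilon$ belongs to $\cS(a)$. By \eqref{fool}, $\hat v_{n_r}$ converges to $0$ in probability, while $\sigma^2=1$. Since $\cS_0\subset\cS(a)$, no estimator is consistent on $\cS(a)$.
\end{proof}

\subsection{Theorem \ref{th2}}

We first show that \eqref{clt} and \eqref{WW} force the sums over consecutive blocks to be asymptotically independent. This rests on the following characterization of Brownian motion (compare \cite{FWY}). The tools of stochastic calculus that we use can be found in \cite{RY}.

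\begin{lem}\label{lembm}
Let $M$ be a continuous martingale such that $M_0=0$ and $M_t-M_u$ has law $\N(0,t-u)$ for all $0\leq u<t$. Then $M$ is a Brownian motion.
\end{lem}

\begin{proof}
By the Burkholder--Davis--Gundy inequality, $\|\langle M\rangle_t-\langle M\rangle_u\|_{\LL^2}\leq C(t-u)$. As a Lipschitz map into a Hilbert space, $t\mapsto\langle M\rangle_t$ is differentiable almost everywhere and is the integral of its derivative.

Let $t>0$ be a point of differentiability, with derivative $b$. Then $\E(b)=1$. Being also the left derivative, $b$ is measurable with respect to the past at time $t$. Put
\[D_h=\frac{M_{t+h}-M_t}{\sqrt h},\qquad b_h=\frac{\langle M\rangle_{t+h}-\langle M\rangle_t}{h}.\]
All moments being finite, It\^o's formula gives $\E(D_h^4-6D_h^2b_h+3b_h^2)=0$. We have $\E(D_h^4)=3$, $b_h\to b$ in $\LL^2$, and $\E(D_h^2b)=\E(b_hb)$. Letting $h\downarrow0$, we find $3-3\E(b^2)=0$. Therefore $b=1$ almost surely, so $\langle M\rangle_t=t$ for all $t$, and L\'evy's theorem applies.
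\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Since $\F_{-\infty}$ is trivial, $\|\E(\epsilon_k|\F_0)\|_{\LL^2}^2=\sum_{l\geq k}\|P_0(\epsilon_l)\|_{\LL^2}^2$. Hence the rate $o(1/k)$ implies \eqref{WW}.

For real $c\geq1$, let $M^c_t=S_{[ct]}/(\sigma\sqrt c)$. From any sequence $c\to\infty$ we can extract a subsequence along which the finite-dimensional laws at dyadic times converge to those of a process $M$. By stationarity and \eqref{clt}, $M_t-M_u$ has law $\N(0,t-u)$. For $u_1,\dots,u_m\leq u<t$ and $\varphi$ bounded and continuous, \eqref{WW} gives
\[\E\left(\varphi(M^c_{u_1},\dots,M^c_{u_m})(M^c_t-M^c_u)\right)\to0 .\]
These variables are bounded in $\LL^2$, so $M$ is a martingale. By Kolmogorov's criterion it extends to a continuous martingale, which is a Brownian motion by Lemma \ref{lembm}.

Put $Z_c(t)=c^{-1}(S_{[t+c]}-S_{[t]})^2$. We have shown that $(Z_c(lc))_{0\leq l<m}$ converges in law to $\sigma^2$ times a vector of independent $\chi^2_1$ variables. The expectations also converge, so these variables are uniformly integrable. It follows that, for each $m$,
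\begin{equation}
\limsup_{c\to\infty}\ \sup_{t\geq0}\Big\|\frac1m\sum_{l=0}^{m-1}Z_c(t+lc)-\sigma^2\Big\|_{\LL^1}\leq\sigma^2\sqrt{2/m}.
\label{batch}
\end{equation}
Indeed, by stationarity only $t\in[0,1[$ matters, and then $\|Z_c(t+lc)-Z_c(lc)\|_{\LL^1}=O(c^{-1/2})$.

For $x\in\R^n$, define
\[V_c(x)=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}c\Big)_+x_ix_j=\frac1{nc}\int_{-c}^n\Big(\sum_{1\leq i\leq n,\ t<i\leq t+c}x_i\Big)^2dt .\]
For $x=\epsilon$, the integrand has expectation at most $(c+1)\sum_k|\gamma(k)|$, and it equals $cZ_c(t)$ on $[0,n-c]$. Fill this interval with disjoint intervals of length $mc$. The part of $[-c,n]$ left out has length at most $(m+2)c$. On each of these intervals, we use \eqref{batch} and the identity
\[\int_u^{u+mc}Z_c(t)\,dt=\int_u^{u+c}\sum_{l=0}^{m-1}Z_c(t+lc)\,dt .\]
Letting $n$ and then $m$ tend to infinity, we obtain $V_c(\epsilon)\to\sigma^2$ in $\LL^1$ for $c=c_n$ and for $c=2c_n$.

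The map $\sqrt{V_c}$ is a seminorm, and $V_c(x)\leq(c+1)\|x\|_2^2/n$ by the Cauchy--Schwarz inequality. The vector $\epsilon-\hat\epsilon$ is the orthogonal projection of $\epsilon$ on a deterministic space of dimension at most $p$, so $\E\|\epsilon-\hat\epsilon\|_2^2\leq p\sum_k|\gamma(k)|$. Therefore $\E V_c(\epsilon-\hat\epsilon)\to0$, and $V_c(\hat\epsilon)\to\sigma^2$ in $\LL^1$. We conclude by noting that $2\pi f_n^*(0)=2V_{2c_n}(\hat\epsilon)-V_{c_n}(\hat\epsilon)$.
\end{proof}

\subsection{Theorem \ref{th3}}

\begin{proof}
Let $\kappa$ be the function of Proposition \ref{propfake}. For each $r$, this proposition with $\delta=1/r$ provides an $(s_r,\kappa(\tau))$-family of Haar noises and an integer $N_r$. Apply Section \ref{secglue} to these data, with $t_j=1/j$. The resulting process $\epsilon$ is a white noise with moments of all orders. Since $s_r^2\leq\tau^2<\tau$, \eqref{fool} gives $\limsup_n\PP(\hat v_n\leq\tau)\geq\kappa(\tau)$. The two remaining assertions are Lemmas \ref{lemclt} and \ref{lemproj}.
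\end{proof}

\begin{lem}\label{lemclt}
For this process, $S_n(\epsilon)/\sqrt n$ converges in law to $\N(0,1)$.
\end{lem}

\begin{lem}\label{lemproj}
For this process, $\|P_0(\epsilon_k)\|_{\LL^2}=O(1/k)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lemclt}}]
Shifting a white noise $\zeta$ by $l$ changes $S_n(\zeta)$ by at most $\sqrt{2l}$ in $\LL^2$. Hence, by \eqref{Delta},
\[\|S_n(\Delta_j[\zeta])-\Delta_j(1)S_n(\zeta)\|_{\LL^2}\leq Ct_j2^{j/2},\qquad\|S_n(\Delta_j[\zeta])\|_{\LL^2}\leq2nt_j2^{-j/2},\]
and the same holds for $\Delta_j'$. In \eqref{eps}, use the first bound when $2^j\leq n$ and the second when $2^j>n$. As $t_j\to0$, the sum of these bounds is $o(\sqrt n)$.

Let $r$ be such that $2^{j_r}\leq n<2^{j_{r+1}}$, and let $\vartheta$ be the sum of the angles $\theta_j$ with $j\in\J_r$ and $2^j\leq n$. The main terms telescope, and we get
\[\left\|S_n(\epsilon)-\cos\vartheta\,S_n(\zeta^{(r-1)})-\sin\vartheta\,S_n(\zeta^{(r)})\right\|_{\LL^2}=o(\sqrt n).\]
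By (a) and (b), $N_r\leq n\leq T_r/N_r$. If $r\geq2$ and $\cos\vartheta\neq0$, then $n<2^{\max\J_r}$, so that also $N_{r-1}\leq n\leq T_{r-1}/N_{r-1}$. Thus \eqref{N4} applies to each noise that has a non-zero coefficient. The two noises being independent,
\[d_{BL}\left(\frac{S_n(\epsilon)}{\sqrt n},\N(0,1)\right)\leq\frac1{r-1}+\frac1r+o(1),\]
and $r\to\infty$ with $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemproj}}]
We first prove that for a Haar noise $\zeta$, a polynomial $\psi$ and $k\geq4$,
\begin{equation}
\|P_0(\psi[\zeta]_k)\|_{\LL^2}\leq C\left(\frac{\Sigma}{k}+\mu\sqrt{\log k}\right),\qquad\Sigma=\max_{l\leq k}|\psi_0+\dots+\psi_l|,\quad\mu=\max_{l\geq k/2}|\psi_l| .
\label{haarproj}
\end{equation}
By the definition of the filtration, and with $\psi_l=0$ for $l<0$,
\[P_0(\psi[\zeta]_k)=\sum_Ie_Ig_I\int h_I(x)\,\psi_{k-[x]}\,dx,\]
where the sum is over the functions whose support starts in $[0,1[$. Its second moment is the expectation of the sum of the squared integrals. Condition on the length $H$ of the block containing $0$. For each length $y=2^{-l}H$, the expected number of supports of length $y$ that start in $[0,1[$ is $1/y$.
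\begin{itemize}
\item If $y>k/4$, each integral is at most $4\Sigma y^{-1/2}$ in modulus, since $h_I$ is constant on each half of its support. These lengths, and the constant function of the block, contribute at most $C\Sigma^2/k^2$.
\item If $y\leq k/4$, then $k-[x]\geq k/2$ on the support, and each integral is at most $\mu y^{1/2}$ in modulus. When $y<1$, the integral vanishes unless the point $1$ is interior to the support, which happens for at most one support of length $y$. These lengths contribute at most $\mu^2\sum_y(1\wedge y)\leq C\mu^2\log k$.
\end{itemize}
This proves \eqref{haarproj}.

Let $j^*$ be the largest integer with $2^{j^*+3}\leq k$, and let $r$ be such that $j_r\leq j^*<j_{r+1}$. Take $k$ large enough for $r\geq2$. For the terms of \eqref{eps} with $j>j^*$, \eqref{Delta} gives $\mu\leq t_j2^{-j}$ and $\Sigma\leq(k+1)t_j2^{-j}$. By \eqref{haarproj}, they contribute at most
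\[C\sqrt{\log k}\sum_{j>j^*}\frac{2^{-j}}j\leq\frac Ck .\]

The other terms of \eqref{eps} can be grouped as $\sum_{m=0}^r\psi^{(m)}[\zeta^{(m)}]$, where the polynomials $\psi^{(m)}$ have degree less than $k/2$. Only variables $\zeta_t^{(m)}$ with $t>k/2\geq2^{j_r}$ are thus involved at time $k$. For $m=0$ their projections vanish by independence, and for $1\leq m\leq r-2$ they vanish by (a) and (N1).

For $m\in\{r-1,r\}$ we apply \eqref{haarproj}, with $\mu=0$. The polynomial $\psi^{(m)}$ is the sum of the $\Delta_j'$ for $j\in\J_m$ and of the $\Delta_j$ for $j\in\J_{m+1}$, restricted to $j\leq j^*$. Consider the sum of its first $l+1$ coefficients. The indices $j$ with $2^{j+2}\leq l+1$ contribute the values of their polynomials at $1$, and these add up to $0$, a sine or a cosine. By \eqref{Delta}, the other indices contribute at most
\[(l+1)\sum_{j:\,2^{j+2}>l+1}2^{-j}\leq8 .\]
Hence $\Sigma\leq9$, and these two terms are also bounded by $C/k$.
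\end{proof}

\begin{thebibliography}{99}

\bibitem{AN}
T.~M. Adams and A.~B. Nobel.
\newblock On density estimation from ergodic processes.
\newblock {\em Annals of Probability}, 26, 1998.

\bibitem{Assouad}
P.~Assouad.
\newblock Plongements lipschitziens dans $\R^n$.
\newblock {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 111, 1983.

\bibitem{Carlstein}
E.~Carlstein.
\newblock The use of subseries values for estimating the variance of a general statistic from a stationary sequence.
\newblock {\em Annals of Statistics}, 14, 1986.

\bibitem{Caron}
E.~Caron.
\newblock Asymptotic distribution of least square estimators for linear models with dependent errors.
\newblock arXiv:1806.05287.

\bibitem{CD}
E.~Caron and S.~Dede.
\newblock Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs.
\newblock arXiv:1710.05963.

\bibitem{CDM}
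E.~Caron, J.~Dedecker, and B.~Michel.
\newblock Linear regression with stationary errors: the R package slm.
\newblock arXiv:1906.06583.

\bibitem{Dedecker}
J.~Dedecker.
\newblock On the optimality of McLeish's conditions for the central limit theorem.
\newblock {\em Comptes Rendus Math\'ematique}, 353(6):557--561, 2015.

\bibitem{FWY}
H.~F\"ollmer, C.-T. Wu, and M.~Yor.
\newblock On weak Brownian motions of arbitrary order.
\newblock {\em Annales de l'Institut Henri Poincar\'e (B)}, 36, 2000.

\bibitem{Hannan}
E.~J. Hannan.
\newblock Central limit theorems for time series regression.
\newblock {\em Z. Wahrscheinlichkeitstheorie und Verw. Gebiete}, 26(2):157--170, 1973.

\bibitem{KV}
J.~Klicnarov\'a and D.~Voln\'y.
\newblock On the exactness of the Wu--Woodroofe approximation.
\newblock {\em Stochastic Processes and their Applications}, 119:2158--2165, 2009.

\bibitem{KS}
D.~Kojevnikov and K.~Song.
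\newblock Some impossibility results for inference with cluster dependence with large clusters.
\newblock arXiv:2109.03971.

\bibitem{Muller}
U.~K. M\"uller.
\newblock A theory of robust long-run variance estimation.
\newblock {\em Journal of Econometrics}, 141, 2007.

\bibitem{OW}
D.~S. Ornstein and B.~Weiss.
\newblock How sampling reveals a process.
\newblock {\em Annals of Probability}, 18, 1990.

\bibitem{Potscher}
B.~M. P\"otscher.
\newblock Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters.
\newblock {\em Econometrica}, 70, 2002.

\bibitem{RY}
D.~Revuz and M.~Yor.
\newblock {\em Continuous martingales and Brownian motion}.
\newblock Springer, third edition, 1999.

\bibitem{Volny}
D.~Voln\'y.
\newblock Martingale approximation and optimality of some conditions for the central limit theorem.
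\newblock arXiv:0912.2864.

\bibitem{WF}
W.~K. Wootters and B.~D. Fields.
\newblock Optimal state-determination by mutually unbiased measurements.
\newblock {\em Annals of Physics}, 191, 1989.

\bibitem{WW}
W.~B. Wu and M.~Woodroofe.
\newblock Martingale approximations for sums of stationary processes.
\newblock {\em Annals of Probability}, 32:1674--1690, 2004.

\end{thebibliography}

\end{document}
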